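# The Optimal Number of Rounds for Generating Rational Stochastic Tree Languages by Independent Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Gilbert, Habrard, Ouardi and Tommasi introduced normalised representations in order to generate the trees of a rational stochastic tree language top-down, by drawing symbols instead of rules. Their process fills a whole level of the tree in each round. However, independent draws within a round ignore the dependence between positions. We determine how much of this parallelism can be kept by generators which, in each round, fill an adaptively chosen set of holes independently from their conditional marginals. Consider languages of dimension at most $d$, over arbitrary finite alphabets of rank two, whose trees have size at most $N$ and height at most $H$. The worst-case number of rounds needed for Kullback–Leibler error $\varepsilon$ is
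$$\Theta\Big(\min\Big\{N,\ \frac{H}{\log N}\sqrt{\frac{N\log d}{\varepsilon}}\Big\}\Big),$$
provided that $N$ is large, $H\ge 2\log_2N$, $d\ge H^2$ and $\varepsilon\le 1/2$. At constant error, some languages over three symbols have height $O(\sqrt N\log N)$ and need $\Omega(N)$ rounds. For deterministic schedules, the lower bounds persist when the marginals are replaced by arbitrary probabilities.

## 1 Introduction

A rational stochastic tree language (RSTL) is a probability distribution over trees computed by a weighted tree automaton with real weights. When the automaton is probabilistic (a PTA), trees can be generated by drawing rules. This is impossible when some weights are negative. Denis et al. [1] showed that every RSTL has a normalised representation, from which the probability of each symbol at each hole of a partial tree can be computed. They then proposed to generate trees by drawing symbols.

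Each iteration of their process [1, Algorithm 1] draws a symbol for every hole and updates the weights afterwards. A tree $t$ is thus produced in $\mathrm{height}(t)+1$ rounds. Taken literally, the process treats the holes as independent, and it does not have the intended distribution (Example 1 below). Updating after every draw repairs it, but takes $|t|$ rounds. We ask how far this repair can be improved. If a small error is allowed and the holes filled together are chosen with care, how many rounds are needed?

For a fixed set of positions, this question has been studied in connection with masked diffusion models. Li and Cai [2] and Chen, Cong and Li [3] analyse random orders by information-theoretic means. Wen, Liang, Lu and Lin [4] study adaptive schedules, whose error is a sum of conditional total correlations. Wu [5] bounds the error of randomised schedules through the probability that the output is legal. We use both of these devices. The closest result that we know is due to Wen, Liang and Lu [6]: near the reconstruction threshold, deterministic adaptive schedules need about $\sqrt{n/\varepsilon}$ rounds to generate the $n$ leaves of a broadcast process on a fixed tree.

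Our setting differs in two respects. The weights may be negative, so there need not be any hidden states behind the symbols. Above all, the shape of the tree is random, and a position becomes available only when its parent has been drawn.

We show that a random shape makes the height and the square root multiply. Our first contribution is a family of PTA which need
$$\Omega\Big(\min\Big\{N,\ \frac{H}{\log N}\sqrt{\frac{N\log d}{\varepsilon}}\Big\}\Big)$$
rounds, under the conditions given in the abstract. The bound covers randomised schedules that use the true marginals, and deterministic schedules that use any probabilities at all. The factor $\sqrt{\log d}$ uses a growing alphabet; without it, three symbols suffice.

Our second contribution is a matching schedule, which applies to every RSTL of finite mean size. It shares the tree among sequential workers without knowing its shape, and estimates by sampling where the remaining work lies. It combines this with two classical scheduling ideas: random delays [7], and charging the creation of workers to work already done [8].

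The lower bounds concern generators in which no hidden random choice affects the probabilities of the symbols. Some such restriction is necessary, since otherwise the whole tree could be drawn in secret before the first round. In particular, they do not apply to drawing the rules of a PTA, nor to algorithms that query many partial outputs at once [9].

Section 2 defines the model. Section 3 gives the hard languages and the lower bound, and Section 4 the matching generation process. Section 5 puts the two together.

## 2 Preliminaries

**Trees and Contexts.** Let $\mathcal F$ be a finite ranked alphabet whose symbols have rank at most $\rho$, where $\rho\ge2$. The size $|t|$ of a tree $t\in T(\mathcal F)$ is its number of nodes, and $t(v)$ is its symbol at position $v$. The root has depth $0$, and $\mathrm{height}(t)$ is the largest depth of a node. Every position counts as an ancestor of itself, and as lying below itself.

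A *context* is a tree in which some leaves, possibly none, are distinct variables, called *holes*. To *fill* a hole with a symbol of rank $i$ is to replace it by that symbol with $i$ new holes as children. A tree *extends* a context $c$ if it is obtained by substituting trees for the holes of $c$.

**Rational Stochastic Tree Languages.** A *linear representation* $(V,\mu,\lambda)$ consists of a finite-dimensional real vector space $V$, an $i$-linear map $\mu(f):V^i\to V$ for each symbol $f$ of rank $i$, and a linear form $\lambda$ on $V$. It computes the series $t\mapsto\lambda(\mu(t))$, where
$$\mu(f(t_1,\dots,t_i))=\mu(f)(\mu(t_1),\dots,\mu(t_i)).$$
In the same way, a context $c$ with $e$ holes defines an $e$-linear map $\mu(c):V^e\to V$.

An RSTL *of dimension at most $d$* is a probability distribution $p$ on $T(\mathcal F)$ computed by a representation with $\dim V\le d$. It is *strongly consistent* if its mean size $\sum_tp(t)|t|$ is finite. The *trees of $p$* are those of positive probability. Throughout, $T$ is a random tree with law $p$.

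For a context $c$, let $p(c)$ be the probability that $T$ extends $c$. If $p(c)>0$, the *marginal* at a hole $v$ is
$$\alpha_{c,v}(f)=\Pr[\,T(v)=f\mid T\text{ extends }c\,].$$
These are the probabilities that a normalised representation makes available.

**Information.** We write $I(X;Y\mid Z)$ for conditional mutual information, with natural logarithms. For a distribution $p$ and a subprobability $q$, let
$$D(p\|q)=\sum_tp(t)\ln\frac{p(t)}{q(t)},\qquad \mathrm{TV}(p,q)=1-\sum_t\min\{p(t),q(t)\}.$$

### 2.1 Generation in Rounds

**Definition 1.** A *free generator* starts from the context $c_0$ consisting of one hole. In round $r$ it chooses, as a function of $c_0,\dots,c_{r-1}$, a possibly empty set $S_r$ of holes of $c_{r-1}$ and a distribution $\beta_v$ on $\mathcal F$ for each $v\in S_r$. It obtains $c_r$ by filling these holes independently according to the $\beta_v$. It outputs $c_r$ when no hole remains.

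A *deterministic marginal generator* for $p$ is a free generator with $\beta_v=\alpha_{c_{r-1},v}$ whenever $p(c_{r-1})>0$. A *marginal generator* draws a random seed and runs a deterministic marginal generator that depends on the seed.

We denote by $q(t)$ the probability that a generator outputs $t$, and by $q^R(t)$ the probability that it does so within $R$ rounds. The marginal generator that fills one hole per round satisfies $q=p$ and takes $|t|$ rounds on $t$. The level-by-level process of [1], with its weights rescaled to sum to one, is the marginal generator that always fills every hole.

*Example 1.* The running example of [1] is $p=2p_1-p_2$ over $\{a,f(\cdot,\cdot)\}$, where $p_1$ and $p_2$ put $f$ at each node with probability $1/3$ and $1/4$ respectively. The root is $f$ with probability $5/12$. Given this, each child is $a$ with probability $37/60$. Hence the level-by-level process satisfies
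$$q(f(a,a))=\frac5{12}\Big(\frac{37}{60}\Big)^2=\frac{1369}{8640},\qquad\text{whereas}\qquad p(f(a,a))=\frac{1345}{8640}.$$

### 2.2 The Run Along a Tree

Fix a free generator. Its *run along $T$* is the sequence $C_0,C_1,\dots$ obtained when every chosen hole $v$ is filled with $T(v)$. Once the run reaches $T$, all further rounds are empty. The *likelihood ratio* of round $r$ is
$$Z_r=\frac{\prod_{v\in S_r}\beta_v(T(v))}{p(C_r)/p(C_{r-1})}.$$

**Lemma 1.** *Given $C_0,\dots,C_r$, the law of $T$ is $p$ conditioned on extending $C_r$. Moreover,*
$$q^R(T)=\mathbf 1[C_R=T]\;p(T)\prod_{r=1}^RZ_r.\tag{1}$$

*Proof.* If $t'$ extends the $r$th context of the run along $t$, then by induction the runs along $t$ and $t'$ agree for $r$ rounds. This gives the first claim. The generator outputs $t$ only by following the run along $t$. When $C_R=T$, the denominators of $Z_1,\dots,Z_R$ multiply to $p(T)$, which gives (1). □

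## 3 Languages That Need Many Rounds

### 3.1 Chains of Blocks

Fix integers $\ell=2^s\ge2$, $w=2^j\ge1$, $g\ge1$ and $1\le\kappa\le\ell$. The elements of $[\kappa]=\{1,\dots,\kappa\}$ are called *colours*. The alphabet has a binary symbol $f$ and a symbol $\langle X\rangle$ for each $X\subseteq[\kappa]$. The rank of $\langle X\rangle$ is $1$ if $1\in X$, and $0$ otherwise.

A *block* is a complete binary tree of height $s$ whose inner nodes are labelled $f$. Its $\ell$ bottom nodes are its *slots*. Each colour is placed in one uniformly random slot, and a slot that receives the set $X$ is labelled $\langle X\rangle$. Exactly one slot therefore has a child.

A *chain* consists of $g$ blocks, each attached as the child of the slot of colour $1$ in the previous one. The last block receives the leaf $\langle\emptyset\rangle$ as this child. The language $p_{\kappa,\ell,w,g}$ is obtained by substituting chains for the $w$ leaves of a complete binary tree with inner nodes $f$. All placements of colours are independent.

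**Lemma 2.** *The trees of $p_{\kappa,\ell,w,g}$ have size at most $3wg\ell$ and height $H_0=j+g(s+1)$. The language is computed by a PTA with at most $(H_0+1)2^\kappa$ states.*

*Proof.* The size is $2w-1+wg(2\ell-1)$, and the height is immediate. Take states $(k,i,X)$ for $1\le k\le g$, $0\le i\le s$ and $X\subseteq[\kappa]$, with the rules
$$\begin{array}{ll}
(k,i,X)\xrightarrow{2^{-|X|}}f\big((k,i-1,Y),(k,i-1,X\setminus Y)\big)&\text{for } i\ge1,\ Y\subseteq X,\\[2pt]
(k,0,X)\xrightarrow{1}\langle X\rangle&\text{if }1\notin X,\\[2pt]
(k,0,X)\xrightarrow{1}\langle X\rangle\big((k+1,s,[\kappa])\big)&\text{if }1\in X.
\end{array}$$
Here $(g+1,s,[\kappa])$ is an extra state that produces $\langle\emptyset\rangle$. At each inner node of a block, every colour goes left or right by a fair coin, so $(1,s,[\kappa])$ generates a chain. Another $j$ states generate the top tree. □

A generator must find colour $1$ in a block before it can enter the next block. It can search faster by filling several slots at once, but then it risks drawing the same colour twice. We now quantify this conflict.

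### 3.2 The Price of Progress

**Proposition 1.** *Let $p=p_{\kappa,\ell,w,g}$. Consider either a marginal generator, with $\theta=1$, or a free generator, with $\theta=1/2$. For every integer $R\ge0$,*
$$\Phi:=\sum_{t:\,p(t)>0}p(t)^{1-\theta}\,q^R(t)^\theta\ \le\ \exp\Big(-\frac{\kappa w\,(g\ell-8R)}{32\,\ell^2}\Big).$$

For $\theta=1$, the quantity $\Phi$ is the probability of producing any tree of $p$ at all within $R$ rounds.

*Proof.* For $\theta=1$, $\Phi$ is linear in $q^R$, so we may fix the seed. We follow the run along $T$.

*A potential.* We identify a block by its chain and its index in that chain, whether or not the run has reached it. At a given time, let $n$ be the number of its slots that are not yet filled, and $u$ the number of its colours that have not yet appeared. The block is *open* if colour $1$ has not appeared. Its *potential* is $un$ if it is open, and $0$ otherwise. The total potential $\varphi_r$ after $r$ rounds starts at $\varphi_0=\kappa\ell wg$ and vanishes when $C_r=T$.

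Condition on the history before a round. By Lemma 1, each missing colour of a block is uniform among its $n$ unfilled slots, independently over colours and blocks. The symbol at a hole that is not a slot is determined. Hence $Z_r$ is a product of constants at most $1$ and of independent ratios $Z$, one for each block in which slots are filled. Each of these satisfies $\mathbb EZ\le1$, and so $\mathbb EZ^\theta\le1$.

Consider an open block in which $x\ge1$ slots are filled. Let $\Delta\in[0,\kappa\ell]$ be the decrease of its potential, and put $\gamma=1/(32\ell^2)$. We claim that
$$\mathbb E\big[Z^\theta e^{\gamma\Delta}\big]\le1+\frac{\kappa}{4\ell^2}.\tag{2}$$

Put $\eta=u(x-1)/\ell^2\in[0,1]$. We shall use $e^{\gamma\Delta}\le1+2\gamma\Delta$, and $e^{-y}\le1-3y/4$ for $0\le y\le1/2$. We also have
$$\Delta\le un\cdot\mathbf 1[\text{colour 1 appears}]+n\cdot\#\{\text{colours that appear}\}+ux.\tag{3}$$
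If each missing colour appears with probability at most $x/n$, the right-hand side of (3) has mean at most $3ux$. This applies under the conditional law of $T$, and also under independent draws from the marginals.

*Proof of (2) for a marginal generator.* The generator puts each missing colour in each of the $x$ slots independently with probability $1/n$. If $x\ge2$, a given colour is drawn at least twice with probability at least
$$\binom x2\frac1{n^2}\Big(1-\frac1n\Big)^{x-2}\ge\frac{x-1}{e\ell^2}.$$
Now $\mathbb EZ$ is the probability that the generator draws an outcome that is possible under $p$. Therefore $\mathbb EZ\le e^{-\eta/e}\le1-\eta/4$, which also holds for $x=1$. Averaging (3) under the draws of the generator gives $\mathbb E[Z\Delta]\le3ux$. Thus
$$\mathbb E[Ze^{\gamma\Delta}]\le1-\eta/4+6\gamma ux.$$

*Proof of (2) for a free generator.* Let $P(y,z)$ be the conditional probability that $T$ has the symbol $y$ in the first of the $x$ slots and the tuple $z$ in the others. Up to zero rows and columns, the matrix $(\sqrt{P(y,z)})$ is the $u$th tensor power of the $2\times x$ matrix
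$$M=\begin{pmatrix}\sqrt{1-x/n}&n^{-1/2}&\cdots&n^{-1/2}\\ n^{-1/2}&0&\cdots&0\end{pmatrix}.$$
The matrix $MM^{\mathsf T}$ has trace $1$ and determinant $(x-1)/n^2$. Its smaller eigenvalue is at least its determinant, so the operator norm of $M$ satisfies $\|M\|^2\le1-(x-1)/\ell^2$.

The generator draws $(y,z)$ from a product $\beta(y)\beta'(z)$, and $\sqrt\beta$, $\sqrt{\beta'}$ are unit vectors. Consequently,
$$B:=\mathbb E\sqrt Z=\sum_{y,z}\sqrt{\beta(y)}\sqrt{P(y,z)}\sqrt{\beta'(z)}\le\|M\|^u\le e^{-\eta/2}\le1-\tfrac38\eta.$$
We have $\sqrt Z\le\frac54+(\sqrt Z-1)^2$ and $\mathbb E(\sqrt Z-1)^2\le2(1-B)$. With $\mathbb E\Delta\le3ux$, this gives
$$\mathbb E[\sqrt Z\,\Delta]\le4ux+2\kappa\ell(1-B).$$
Since $4\gamma\kappa\ell\le1/8$, we obtain
$$\mathbb E[\sqrt Z e^{\gamma\Delta}]\le1-\tfrac78(1-B)+8\gamma ux\le1-\eta/4+8\gamma ux.$$
In both cases (2) follows, because $8\gamma ux-\eta/4=u/(4\ell^2)$.

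*Summing over rounds.* At any time, at most one open block of each chain has slots among the holes. The potentials of the other blocks do not change during the round. By independence and (2), the conditional mean of $Z_r^\theta e^{\gamma(\varphi_{r-1}-\varphi_r)}$ is at most $e^{\kappa w/(4\ell^2)}$. By (1),
$$\Phi\,e^{\gamma\varphi_0}\le\mathbb E\Big[e^{\gamma(\varphi_0-\varphi_R)}\prod_{r\le R}Z_r^\theta\Big]\le e^{\kappa wR/(4\ell^2)}.\qquad\square$$

*Example 2.* Take $\kappa=w=1$ and $g=640\ell$. The alphabet has three symbols. All trees have the same size $N\le2g\ell$, and their height is $O(\sqrt N\log N)$. Within $N/32$ rounds, a marginal generator produces a tree of the language with probability at most $e^{-10}$.

### 3.3 The Lower Bound

**Theorem 1.** *Let $N\ge2^{20}$, $H\ge2\log_2N$ and $\kappa\ge1$ be integers, and let $0<\varepsilon\le1/2$. There is a language $p$, computed by a PTA with at most $(H+1)2^\kappa$ states over at most $2^\kappa+1$ symbols of rank at most two, with the following properties. Its trees have size at most $N$ and height at most $H$. For every marginal or free generator and every integer*
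$$0\le R\le2^{-16}\min\Big\{N,\ \frac H{\log_2N}\sqrt{\frac{N\kappa}\varepsilon}\Big\},$$
*both $\mathrm{TV}(p,q^R)$ and $D(p\|q^R)$ exceed $\varepsilon$.*

*Proof.* Let $L=\min\{N,\sqrt{N\kappa/\varepsilon}\}$, and let $\ell=2^s$ be the largest power of two that is at most $L/512$. Since $L\ge\sqrt N$, we have $\ell\ge2$. Put
$$\kappa'=\min\{\kappa,\ell\},\qquad A=\Big\lfloor\frac N{3\ell}\Big\rfloor\ge\frac N{4\ell},\qquad g=\min\Big\{A,\Big\lfloor\frac H{2\log_2N}\Big\rfloor\Big\}\ge1.$$
Let $w=2^j$ be the largest power of two with $wg\le A$, so that $wg\ge N/(8\ell)$. We take $p=p_{\kappa',\ell,w,g}$. Both $j$ and $s+1$ are at most $\log_2N$, so Lemma 2 gives the bounds on size, height and states.

We have $\kappa'N\ge1024\,\varepsilon\ell^2$. If $\kappa'=\kappa$, this follows from $\ell\le\sqrt{N\kappa/\varepsilon}/512$. If $\kappa'=\ell$, it follows from $\ell\le N/512$. Hence $\kappa'wg\ge128\,\varepsilon\ell$. Moreover, as $\ell>L/1024$,
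$$g\ell\ge\min\Big\{\frac N4,\frac{H\ell}{4\log_2N}\Big\}\ge2^{-12}\min\Big\{N,\frac H{\log_2N}\sqrt{\frac{N\kappa}\varepsilon}\Big\}\ge16R.$$
Proposition 1 now gives
$$\Phi\le e^{-\kappa'wg/(64\ell)}\le e^{-2\varepsilon}<1-\varepsilon.$$
Finally, $\sum_t\min\{p(t),q^R(t)\}\le\Phi$, and Jensen's inequality gives $\theta D(p\|q^R)\ge-\ln\Phi$. □

*Example 3.* For $\kappa=1$ and $H=\lceil2\log_2N\rceil$, we get a PTA with $O(\log N)$ states that needs $\Omega(\min\{N,\sqrt{N/\varepsilon}\})$ rounds. The number of rounds is then exponential in both the height and the number of states.

## 4 A Matching Generation Process

In this section, $p$ is any strongly consistent RSTL. No assumption is made on the signs of its weights.

**Theorem 2.** *Let $\ell=\rho^s$ with $s\ge6$, and let $h=\lfloor s/6\rfloor$. There is a randomised schedule, depending only on $\rho$ and $\ell$, with the following properties. For every RSTL $p$ of dimension at most $d$ and mean size at most $N$, the resulting marginal generator takes at most*
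$$2(\rho+3)\,\ell\,\Big(1+\frac{\mathrm{height}(t)}h\Big)$$
*rounds whenever it outputs a tree $t$ of $p$. If $q_\omega$ is its output law for the seed $\omega$, then*
$$D(p\|q)\le\mathbb E_\omega D(p\|q_\omega)\le\frac{(8\rho+6)\,N\ln d}{\ell^2}.$$

We first bound the error caused by running $k$ sequential workers side by side. We then show how to advance by $h$ levels in $O(\rho\ell)$ rounds while using few workers.

### 4.1 Pieces and Epochs

The next lemma is a known fact. We prove it by the maximal-determinant argument used for barycentric spanners [10].

**Lemma 3.** *If the matrix of the joint law of two finitely valued variables $X,Y$ has rank $k$, then $I(X;Y)\le\ln k$.*

*Proof.* Let $P_x$ be the law of $Y$ given $X=x$. Among the $P_x$, choose a basis $P_{x_1},\dots,P_{x_k}$ of their span whose determinant has the largest absolute value. By Cramer's rule, every $P_x$ has coordinates in $[-1,1]$ in this basis. Hence $P_x\le kQ$ pointwise, where $Q=\frac1k\sum_iP_{x_i}$. So $I(X;Y)\le\mathbb E\,D(P_X\|Q)\le\ln k$. □

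Let $c$ be a context with $p(c)>0$, and let $U$ be a set of positions of $c$ that contains the root. The *owner* of a position is its deepest ancestor in $U$. Grouping the holes by owner partitions them into nonempty sets, called *pieces*.

**Lemma 4.** *Suppose that there are $k\ge1$ pieces. Let $Y_i$ be a finitely valued function of the subtrees of $T$ at the holes of the $i$th piece, and let $Y_{-i}=(Y_j)_{j\ne i}$. Conditionally on $T$ extending $c$,*
$$\sum_{i=1}^kI(Y_i;Y_{-i})\le2(k-1)\ln d.$$

*Proof.* Remove from $U$ the positions that own no hole. If the root was removed, replace a remaining position of least depth by the root. The pieces are unchanged, and now $|U|=k$.

Let $o$ own the $i$th piece. Let $o_1,\dots,o_e$ be the elements of $U$ whose deepest proper ancestor in $U$ is $o$. Cutting at $o,o_1,\dots,o_e$ writes any tree extending $c$ as
$$t=c'\big[c''[t_1,\dots,t_e]\big].$$
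The context $c''$ depends only on the subtrees at the $i$th piece, while $c',t_1,\dots,t_e$ depend only on the subtrees at the other pieces.

When the latter are fixed, $p(t)$ is a linear function of $\mu(c'')$, which lies in a space of dimension at most $d^{e+1}$. If $o$ is the root, $p(t)$ is a linear function of $\lambda\circ\mu(c'')$, which lies in a space of dimension at most $d^e$. These dimensions bound the rank of the joint law of the two families of subtrees.

The joint law of $(Y_i,Y_{-i})$ is obtained by summing rows and summing columns. This does not increase the rank, even for infinite sums, because a bound on the rank of a finite matrix is preserved under limits. Over all pieces, the exponents of $d$ add up to $2(k-1)$. We conclude by Lemma 3. □

An *epoch* consists of $2\ell$ rounds during which $U$ is fixed. In an epoch, each piece fills $\ell$ of its holes one after another, or fewer if it runs out of holes. Newly created holes belong to the same piece. The next hole is chosen by a deterministic rule, which may depend on the state at the start of the epoch and on the symbols that this piece has drawn since. Piece $i$ receives an independent uniform delay $\delta_i\in\{0,\dots,\ell-1\}$, and makes its $j$th draw in round $\delta_i+j$ of the epoch. All draws use the marginals given the whole current context.

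The *loss* of an epoch is the sum of $-\ln Z_r$ over its rounds, in the run along $T$.

**Lemma 5.** *Given the state at its start, an epoch with $k\ge1$ pieces has expected loss at most $2(k-1)\ln d/\ell$.*

*Proof.* Let $c$ be the context at the start of the epoch. The seed is independent of $T$, so by Lemma 1 the conditional law of $T$ is $p$ conditioned on extending $c$. Let $Y_{i,j}$ be the $j$th symbol of piece $i$, or a blank if the piece has run out of holes. The sequence $Y_i=(Y_{i,1},\dots,Y_{i,\ell})$ is a function of the subtrees at this piece, and does not depend on the delays.

Fix the delays. Let $X_1,X_2,\dots$ be the variables $Y_{i,j}$ scheduled in round $r$, and let $\Pi$ be the tuple of those scheduled earlier. The position of each $X_i$, or the fact that it is blank, is determined by $\Pi$. Hence $\mathbb E[-\ln Z_r]$ is the mean divergence between the joint law of the $X_i$ given $\Pi$ and the product of its marginals. By the chain rule,
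$$\mathbb E[-\ln Z_r]=\sum_iI(X_i;X_{<i}\mid\Pi)\le\sum_iI(X_i;X_{-i}\mid\Pi).$$

Now fix a piece $i$ and only the delays of the other pieces. Let $O_r$ be the tuple of their symbols in round $r$ of the epoch. It does not depend on $\delta_i$. The term belonging to $Y_{i,j}$ in the bound above is
$$I\big(Y_{i,j};O_{\delta_i+j}\mid Y_{i,<j},O_{<\delta_i+j}\big).$$
Its average over $\delta_i$ is at most
$$\frac1\ell\sum_{r=1}^{2\ell}I(Y_{i,j};O_r\mid Y_{i,<j},O_{<r})=\frac1\ell\,I(Y_{i,j};Y_{-i}\mid Y_{i,<j}).$$
Summing over $j$ gives $I(Y_i;Y_{-i})/\ell$. It remains to sum over $i$ and apply Lemma 4. □

### 4.2 Sharing a Tree of Unknown Shape

Pieces are divided by the usual greedy partition of a tree.

**Lemma 6.** *Let $J$ be a set of positions with the same depth and the same owner $o$. Let $L>0$ and $\nu:J\to[0,L]$. One can add at most $\nu(J)/L$ ancestors of elements of $J$ to $U$ so that, when $J$ is grouped by new owner, every class has weight at most $\rho L$. Positions not owned by $o$ keep their owner.*

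*Proof.* Visit the positions on the paths from $o$ to $J$, children before parents. The *residue* of $v$ is the weight of the elements of $J$ below $v$ that are still owned by $o$. Add $v\ne o$ to $U$ if its residue is at least $L$.

Each addition removes weight at least $L$ from $o$. After its visit, every $v\ne o$ has residue less than $L$. So every position has residue at most $\rho L$ when it is visited, and the weights of the final classes are among these residues. Only positions owned by $o$ are added, which gives the last claim. □

We call this operation $\mathrm{Split}(J,\nu,L)$. Put
$$b=\rho^h,\qquad m=b^5,\qquad\tau=\ell/m.$$
These are integers, with $b\ge2$ and $mb\le\ell$. A *task at depth $z$* is a position of depth $z$ with a hole below it. The schedule is given in Algorithm 1. Ties are broken from left to right. A piece that has completed its instructions spends the remaining draws of the epoch on its leftmost hole.

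> **Data:** the marginals of an RSTL $p$, and the parameter $\ell$
> **Result:** a tree
>
> Start with one hole, $U=\{\text{root}\}$ and $z=0$.
> **while** holes remain **do**
>
> **(1)** Run one epoch, in which every piece fills its shallowest holes first. Set $z\leftarrow z+h$.
>
> **(2)** For each piece, let $J$ be its set of tasks at depth $z$. Pad $J$ with dummies to $mb$ elements, and select $m$ of these uniformly without replacement. Run one epoch, in which every piece serves its selected tasks. Let $\nu(y)=b\cdot\mathrm{load}(y)$ for the selected tasks and $\nu(y)=0$ for the others. Apply $\mathrm{Split}(J,\nu,\ell)$ to each of the sets $J$.
>
> **(3)** Run $\rho+1$ epochs, in which every piece serves its unserved tasks one after another.
>
> **(4)** For each piece, apply $\mathrm{Split}(J',1,m/\rho)$ to the set $J'$ of its remaining tasks at depth $z$.
>
> **Algorithm 1.** Generation with sampled loads

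We call an iteration of the loop a *stage*. At the start of every stage the following invariant holds: *all holes have depth at least $z$, all elements of $U$ have depth at most $z$, and each piece has at most $m$ tasks at depth $z$.* It holds initially. The comments below define the terms used in the algorithm and check that the invariant is preserved.

**(1)** At most $mb\le\ell$ positions of depth less than $z+h$ lie below $m$ tasks at depth $z$. So, after the epoch and the increase of $z$, all holes again have depth at least $z$. Each piece now has at most $mb$ tasks at depth $z$.

**(2)** The *load* of $y\in J$ is the minimum of $\tau$ and the number of nodes of the final tree below $y$ that are unfilled at the end of step (1). Dummies have load $0$. To *serve* $y$ is to fill holes below it until none remains, or until $\tau$ have been filled there since step (1). This takes $\mathrm{load}(y)$ draws in total and reveals the load. The selected tasks need at most $m\tau=\ell$ draws, and $\nu(y)\le b\tau\le\ell$.

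**(3)** A piece whose tasks have total load at most $(\rho+1)\ell$ serves all of them.

**(4)** Whether or not all tasks were served, Lemma 6 leaves at most $m$ tasks in each piece. All positions added to $U$ have depth at most $z$.

Thus the process advances by $h$ levels in every stage. A misleading sample in step (2) can only increase the number of pieces, which we now bound.

**Lemma 7.** *Fix a tree $t$. In the run along $t$, let $k_1,k_2,\dots$ be the numbers of pieces at the start of the epochs in which holes remain. Then*
$$\mathbb E_\omega\sum_e(k_e-1)\le(4\rho+3)\,|t|/\ell.$$

*Proof.* Condition on the run up to the end of step (1) of some stage, and consider one piece. Let $J$ be its set of tasks and $W$ their total load. During the rest of the stage, let $G$ be the number of nodes filled below $J$. Let $K$ be the number of positions added to $U$ by splitting $J$ and its subsets. We first show that
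$$\mathbb EK\le(4\rho+2)\,\mathbb EG/\ell.\tag{4}$$

Say that the sample *fails* if one of the classes of $J$ formed in step (2) has load greater than $(\rho+1)\ell$. This is impossible when $W\le\ell$. We claim that it always has probability at most $1/b$.

Since $\nu(J)\le bm\tau=b\ell$, step (2) adds at most $b$ positions for this piece. So every class has the form
$$J_0\setminus(J_1\cup\dots\cup J_b),$$
where each $J_i$ is empty or is the set of elements of $J$ below some position. Any two such sets $J_i$ are nested or disjoint, so there are at most $2|J|\le2b^6$ of them. Hence all classes belong to a family of at most $(2b^6)^{b+1}$ sets, and this family does not depend on the sample.

For a fixed set $A$ of the family, $\nu(A)$ is a sum of $m$ numbers sampled without replacement from a population contained in $[0,b\tau]$. Its mean is $\mathrm{load}(A)$. Hoeffding's inequality [11, Theorems 2 and 4] states that such a sum falls below its mean by at least $\ell$ with probability at most
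$$\exp\Big(-\frac{2\ell^2}{m(b\tau)^2}\Big)=e^{-2b^3}.$$
Every class has $\nu$-weight at most $\rho\ell$, so failure implies such a deviation. Therefore
$$\Pr[\text{failure}]\le(2b^6)^{b+1}e^{-2b^3}\le b^{7b+7}e^{-2b^3}\le1/b,$$
because $(7b+8)\ln b\le2b^3$ for every integer $b\ge2$. This proves the claim.

If the sample does not fail, all tasks of $J$ are served. Then $G\ge W$, and every task that remains has load $\tau$, so at most $W/\tau$ tasks remain. In particular, $\mathbb EG\ge W/2$. If the sample fails, at most $mb$ tasks remain. Applying Lemma 6 to steps (2) and (4), and using $\mathbb E\nu(J)=W$, we get
$$\mathbb EK\le\frac W\ell+\frac\rho m\Big(\frac W\tau+mb\Pr[\text{failure}]\Big)\le\frac{(\rho+1)W}\ell+\rho\,\mathbf 1[W>\ell]\le\frac{(2\rho+1)W}\ell.$$
This gives (4). Each node of $t$ is counted in at most one of the quantities $G$. So the total number $K^*$ of positions added to $U$ satisfies $\mathbb EK^*\le(4\rho+2)|t|/\ell$.

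In an epoch, each piece fills $\ell$ nodes or runs out of holes. The first case occurs at most $|t|/\ell$ times. The second occurs at most $1+K^*$ times, since the number of pieces starts at one and each addition to $U$ increases it by at most one. There is at least one epoch, so
$$\sum_e(k_e-1)\le|t|/\ell+K^*.\qquad\square$$

### 4.3 Proof of Theorem 2

After $i$ stages, all holes have depth at least $ih$. So, for every seed, the run along $t$ ends within $\lfloor\mathrm{height}(t)/h\rfloor+1$ stages. Each stage has $\rho+3$ epochs of $2\ell$ rounds. This gives the bound on the number of rounds.

For a fixed seed, (1) yields
$$D(p\|q_\omega)=\mathbb E\sum_r(-\ln Z_r)=\sum_r\mathbb E[-\ln Z_r].$$
To justify the exchange, write $-\ln Z_r$ as the difference of the two nonnegative terms $-\sum_{v\in S_r}\ln\beta_v(T(v))$ and $-\ln(p(C_r)/p(C_{r-1}))$. The second terms sum to $-\ln p(T)$. This has mean at most $N\ln|\mathcal F|$, because preorder notation is a prefix code for trees.

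Each $\mathbb E[-\ln Z_r]$ is nonnegative, so we may average over the seed and group the rounds by epoch. Lemmas 5 and 7 give
$$\mathbb E_\omega D(p\|q_\omega)\le\frac{2\ln d}\ell\;\mathbb E\sum_e(k_e-1)\le\frac{(8\rho+6)N\ln d}{\ell^2}.$$
Finally, $D(p\|q)\le\mathbb E_\omega D(p\|q_\omega)$ by convexity. □

## 5 The Optimal Number of Rounds

Consider all RSTL of dimension at most $d$, over finite alphabets of rank at most two, whose trees have size at most $N$ and height at most $H$. Let $\mathcal R(N,H,d,\varepsilon)$ be the least $R$ such that each of them has a marginal generator with $D(p\|q^R)\le\varepsilon$.

**Theorem 3.** *For integers $N\ge2^{20}$, $H\ge2\log_2N$ and $d\ge H^2$, and for $0<\varepsilon\le1/2$,*
$$\mathcal R(N,H,d,\varepsilon)=\Theta\Big(\min\Big\{N,\ \frac H{\log N}\sqrt{\frac{N\log d}\varepsilon}\Big\}\Big),$$
*with absolute constants. The same holds if marginal generators are replaced by free generators, or if the languages are restricted to those of PTA with at most $d$ states.*

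*Proof.* For the lower bound, apply Theorem 1 with $\kappa=\lfloor\log_2(d/(H+1))\rfloor$. Since $d/(H+1)\ge\sqrt d/2$ and $d\ge1600$, we have $\kappa\ge\frac14\log_2d$.

For the upper bound, filling one hole per round is exact and takes at most $N$ rounds. Alternatively, apply Theorem 2 with $\rho=2$ and the least power of two $\ell$ such that $\ell^2\ge22N\ln d/\varepsilon$. Then $\ell\ge\sqrt N\ge2^{10}$, so $h=\Omega(\log N)$. As $H\ge2\log_2N$, every tree of $p$ is completed in $O(\ell H/\log N)$ rounds. Some seed $\omega$ satisfies $D(p\|q_\omega)\le\varepsilon$, and fixing it gives a generator that is both marginal and free. □

For fixed $\varepsilon$, the same order of growth holds for the total variation distance. The lower bound is part of Theorem 1, and the upper bound follows from Pinsker's inequality.

## 6 Conclusion

We have determined, up to constant factors and in the range of Theorem 3, how many rounds of independent draws are needed to generate a rational stochastic tree language top-down. The level-by-level speed of the process of [1] cannot be recovered by choosing the holes more carefully, nor by modifying the probabilities under a deterministic schedule. In the worst case, every $\log N$ levels cost of the order of $\sqrt{N\log d/\varepsilon}$ rounds, until the cost of sequential generation is reached. Negative weights do not make the worst case harder, since it is attained by probabilistic automata.

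Two questions remain open. Our lower bound obtains the factor $\sqrt{\log d}$ from an alphabet that grows with $d$, and we do not know whether this factor is needed over a fixed alphabet. For the total variation distance, our bounds leave the dependence on $\varepsilon$ between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.
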